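\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newcommand{\fin}{\hfill$\square$\medskip}

\title{Semiparametric Efficiency with the Fewest Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a model with $k$ moment conditions and $d<k$ parameters, the usual efficient estimators solve a square system of estimating equations in the parameter and some auxiliary unknowns. We ask how small this system can be. Under mild linear independence conditions, $k+d$ equations are necessary and sufficient. We also compute the generic minimal size when the Jacobian of the moments is constrained. For $k\geq d+2$, we classify the minimal systems and deduce a characterization of generalized empirical likelihood: it is the only analytic method that is efficient, uses $k+d$ equations, and is invariant under renormalizations of the moments and linear changes of parameter.
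\end{abstract}

\noindent\textbf{Keywords}: GMM; Generalized Empirical Likelihood; Efficient Extension; Estimating Equations.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with unknown law $\mu$, and let $\theta_0\in\R^d$ be defined by $k>d$ moment conditions
$$\int\Phi(\theta_0,x)\,d\mu(x)=0.$$
The efficiency bound of Chamberlain (1987) is reached by the generalized method of moments (GMM) of Hansen (1982) and by generalized empirical likelihood (GEL), see Qin and Lawless (1994), Smith (1997) and Newey and Smith (2004). Following Bickel et al.\ (1993), Rochet (2010) presents these methods as two ways of evaluating the parameter at the empirical measure, which lies outside the model. GMM extends the parameter to a larger set of measures, whereas GEL projects the measure onto the model. He calls an extension efficient when it does not increase the efficiency bound. Our question is how simple an efficient extension can be.

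The classical extensions all come from square systems of estimating equations, in which $\theta$ is solved for together with auxiliary unknowns (Newey and McFadden (1994)). The number of equations is thus a natural measure of complexity. Imbens (1997, 2002) makes this comparison: two-step GMM can be written with $(k+1)(2d+k/2)$ equations, and empirical likelihood with $k+d$. Iterated GMM uses $kd+d$ equations, and the estimator of Schennach (2007) uses $2k+d+1$. If efficiency is wanted at a single known distribution, $d$ equations suffice, and their form is known (see Dimitriadis et al.\ (2020)). We know of no earlier lower bound for a system that has to be efficient when the distribution is unknown.

We show that $k+d$ is the exact minimum in non-degenerate models, even if efficiency is only required in an arbitrarily small neighborhood of one distribution. When the Jacobian of the moments is constrained, the minimum at a generic distribution is $k+\rho$, for an explicit integer $\rho$ between $0$ and $d$. For $k\geq d+2$, a minimal system in a non-degenerate model agrees with the GEL equations to first order in the auxiliary unknown, with one exception, modeled on iterated GMM, when $d=1$. If the method is also analytic and invariant, the estimator is exactly a GEL estimator. Thus a smallest invariant efficient extension is necessarily a projection.

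The closest lower bounds we know of concern elicitation complexity, see Lambert et al.\ (2008), Frongillo and Kash (2021) and Jia (2026). We borrow from this literature the idea of looking for affine sets of measures inside a level set. There, the functional is given. Here it is only prescribed on the model, where $d$ equations identify it, so that the whole cost comes from efficiency. We therefore work with level sets of the influence function. To get the sharp count, we use a property of matrix spaces of bounded rank that goes back to Flanders (1962).

Section \ref{sec2} defines estimating systems. Section \ref{sec3} gives their minimal size and describes the systems that reach it. Section \ref{sec4} contains the characterization of GEL. All proofs are in the Appendix.

\section{The model}\label{sec2}

We write $\nu h=\int h\,d\nu$, and $\nabla\Phi$ is the $d\times k$ matrix of derivatives of $\Phi$ in $\theta$. The following conditions are in force throughout, with $k>d$.
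\begin{itemize}
\item \textbf{Assumption 1:} The map $\theta\mapsto\Phi(\theta,.)$ is of class $C^2$ from a ball $\Theta$ centered at $\theta_0$ into $L^4(\mu)^k$, and $\mu\Phi(\theta_0,.)=0$.
\item \textbf{Assumption 2:} At $\theta_0$, the matrices $D=\mu\nabla\Phi$ and $V=\mu(\Phi\Phi^t)$ have ranks $d$ and $k$.
\end{itemize}
Let $\mathcal P$ be the set of probability measures $(1+g)\mu$ with $\Vert g\Vert_\infty<1$, with the distance induced by $\Vert.\Vert_\infty$. Using so few measures only strengthens our lower bounds. Set
$$\mathcal M_\theta=\{\nu\in\mathcal P:\nu\Phi(\theta,.)=0\},\qquad\mathcal M=\textstyle\bigcup_{\theta\in\Theta}\mathcal M_\theta.$$
We take $\Theta$ small and only consider measures close to $\mu$. Each $\nu\in\mathcal M$ then has a unique parameter $\theta(\nu)$, which is continuous in $\nu$. The corresponding matrices $D_\nu$ and $V_\nu$ have full rank, and the efficiency bound is $B_\nu=[D_\nu V_\nu^{-1}D_\nu^t]^{-1}$.

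\begin{definition}
An \textit{estimating system of size $N$} is a $C^1$ map $\beta=(\theta,\eta)\mapsto\psi(\beta)\in L^2(\mu)^N$, defined near a point $\beta_0=(\theta_0,\eta_0)\in\R^d\times\R^{N-d}$, such that $\mu\psi(\beta_0)=0$ and $\mu\,\partial_\beta\psi(\beta_0)$ is invertible.
\end{definition}
No relation between $\psi$ and $\Phi$ is imposed. By the implicit function theorem, the equation $\nu\psi(\beta)=0$ has a unique root $\beta(\nu)=(\overline\theta(\nu),\eta(\nu))$ near $\beta_0$. The derivative of $\overline\theta$ at $\nu$ in the direction $g\mu$ is $\mu(g\dot l_\nu)$, where
\begin{equation}\label{inf}
\dot l_\nu=-(I_d,0)\,G_\nu^{-1}\psi(\beta(\nu)),\qquad G_\nu=\nu\,\partial_\beta\psi(\beta(\nu)).
\end{equation}
The estimator is obtained by solving the same equation at the empirical measure $\mu_n$. Under the usual conditions (van der Vaart (1998), Chapter 5), $\dot l_\nu$ is its influence function when sampling from $\nu$.

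\begin{definition}
The system is \textit{efficient} (near $\mu$) if $\overline\theta(\nu)=\theta(\nu)$ and $\nu(\dot l_\nu\dot l_\nu^t)=B_\nu$ for all $\nu\in\mathcal M$ close enough to $\mu$.
\end{definition}
Nothing is gained by letting $\theta$ be a $C^1$ function of $\beta$ rather than a subvector. Since $B_\nu$ is invertible, this function would be a submersion, and could be taken as the first $d$ coordinates.

Our main example is the GEL system with weight function $w$, where $w(0)=w'(0)=1$:
\begin{equation}\label{gel}
\psi_w(\theta,\lambda)=w(\lambda^t\Phi)\begin{pmatrix}\Phi\\ \nabla\Phi\,\lambda\end{pmatrix},\qquad\lambda\in\R^k.
\end{equation}
The weights $1/(1-s)$, $e^s$ and $1+s$ give empirical likelihood, exponential tilting and continuous updating. The last one always satisfies our integrability requirement. On $\mathcal M$ the root is $(\theta(\nu),0)$, and \eqref{inf} amounts to solving
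\begin{equation}\label{lin}
D_\nu^t\,\dot l_\nu+V_\nu\dot\lambda=-\Phi,\qquad D_\nu\dot\lambda=0.
\end{equation}
The unique solution has $\dot l_\nu=-B_\nu D_\nu V_\nu^{-1}\Phi$. Hence an efficient system of size $k+d$ always exists.

\section{Size of an efficient system}\label{sec3}

In this section $\Phi$ and $\nabla\Phi$ are evaluated at $\theta_0$. We denote by $\mathcal F$ the span in $L^2(\mu)$ of the components of $\Phi$, and by $\mathcal F^+$ the span of $1$ and of the entries of $\Phi$ and $\nabla\Phi$.

\subsection{The minimal size}

Auxiliary unknowns are needed because the optimal combination $DV^{-1}$ of the moments varies within the model. The next conditions say that $V$ and $D$ both contribute to this variation.
\begin{itemize}
\item \textbf{Assumption 3:} For some vector $c=V^{-1}D^tb$ with $b\in\R^d$, the $k$ components of $\Phi\Phi^tc$ are linearly independent modulo $\mathcal F^+$.
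\item \textbf{Assumption 4:} For some $\lambda\in\ker D$, the $d$ components of $\nabla\Phi\,\lambda$ are linearly independent modulo $\spn(1,\Phi)$.
\end{itemize}

\begin{theorem}\label{size}
Under Assumptions 1 to 4, the smallest size of an efficient system is $k+d$.
\end{theorem}

Consider for instance instrumental regression, $\Phi=Z(Y-R^t\theta)$, where $R$ and $Z$ may share coordinates and contain an intercept. Suppose that the distinct non-constant coordinates of $(Y,R,Z)$ have a joint density, so that linear relations are polynomial identities. Assumption 3 follows by looking at the terms in $Y^2$. For $\lambda\in\ker D$, a function $(a^tR)(\lambda^tZ)$ is centered and free of $Y$, so it lies in $\spn(1,\Phi)$ only if it is zero. This gives Assumption 4.

On the other hand, Assumption 4 fails when $\nabla\Phi$ does not depend on $x$. To treat all models of this kind, consider the directions along $\mathcal M_{\theta_0}$,
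$$\mathcal T=\{g\in L^\infty(\mu):\mu g=0,\ \mu(g\Phi)=0\}.$$
Write $V[g]=\mu(g\Phi\Phi^t)$ and $D[g]=\mu(g\nabla\Phi)$, and let $\mathcal D=\{D[g]:g\in\mathcal T\}$ be the space of possible variations of the Jacobian.

\begin{definition}
A pair of linear subspaces $\mathcal D'\subseteq\mathcal D$ and $W\subseteq\R^k$ is \textit{admissible} if $W\subseteq\im(D+\Delta)^t$ for all small $\Delta\in\mathcal D'$. We set
$$\rho(\mu)=\min\big\{\dim(\mathcal D/\mathcal D')+d-\dim W:\ (\mathcal D',W)\text{ admissible}\big\},$$
and define $\rho(\nu)$ in the same way at any $\nu\in\mathcal M$.
\end{definition}

\begin{theorem}\label{general}
Under Assumptions 1 to 3, every efficient system has size at least $k+\rho(\mu)$. Under Assumptions 1 and 2, for every $\nu$ in a dense open subset of a neighborhood of $\mu$ in $\mathcal M$, some system of size $k+\rho(\nu)$ is efficient near $\nu$.
\end{theorem}

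The minimal size is therefore exactly $k+\rho$ at a generic distribution satisfying Assumption 3. The two terms in $\rho$ are two ways of paying for an unknown Jacobian. One may estimate some of its coordinates, at one equation each. One then pays one equation for each direction of $\im D^t$ that is still not fixed. Clearly $0\leq\rho\leq\min(d,\dim\mathcal D)$, and Lemma \ref{pair} gives $\rho\geq\dim\mathcal D\lambda$ for all $\lambda\in\ker D$. In minimum distance problems, where $\Phi=h(x)-m(\theta)$, we have $\rho=0$.

\subsection{Systems of minimal size}

To describe the equality case in Theorem \ref{size}, we strengthen its assumptions.
\begin{itemize}
\item \textbf{Assumption 5:} The products $\Phi_i\Phi_j$, $i\leq j$, are linearly independent modulo $\mathcal F^+$.
\item \textbf{Assumption 6:} For some $\lambda_1,\lambda_2\in\ker D$, the $2d$ components of $\nabla\Phi\,\lambda_1$ and $\nabla\Phi\,\lambda_2$ are linearly independent modulo $\spn(1,\Phi)$. In particular, $k\geq d+2$.
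\end{itemize}

\begin{theorem}\label{rigid}
Suppose that Assumptions 1, 2, 5 and 6 hold, and let $\psi$ be an efficient system of size $k+d$. Then one of the following is true.
\begin{description}
\item[i)] There are an invertible matrix $Q$ and an affine matrix function $S(\lambda)$, with $S(0)$ invertible, such that in $L^2(\mu)$
$$S(\lambda)\,\psi(\theta_0,\eta_0+Q\lambda)=\begin{pmatrix}\Phi+\Phi\Phi^t\lambda\\ \nabla\Phi\,\lambda\end{pmatrix}+o(\Vert\lambda\Vert).$$
\item[ii)] We have $d=1$. There are a local diffeomorphism $c\mapsto\eta_c$ sending $V^{-1}D^t$ to $\eta_0$, and $C^1$ matrix functions $S(c)$ and $M(c)$, with $S(c)$ invertible, such that
$$S(c)\,\psi(\theta_0,\eta_c)=\begin{pmatrix}c^t\Phi\\ \Phi\Phi^tc-\nabla\Phi^t+M(c)\Phi\end{pmatrix}.$$
\end{description}
\end{theorem}

Recombining the equations and relabeling $\eta$ do not change the estimator. In case \textit{i)}, the auxiliary unknown is thus a Lagrange multiplier, and the system agrees with \eqref{gel} to first order. Case \textit{ii)} with $M=0$ is iterated GMM.

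The restriction $k\geq d+2$ cannot be dropped. If $k=d+1$, take $s\in\R$ and let $u$ range over an affine hyperplane that crosses the line $\ker D$ away from the origin. The system $(\Phi+s\Phi\Phi^tu,\ \nabla\Phi\,u)$ in $(\theta,s,u)$ has size $k+d$ and leads to \eqref{lin}. Under Assumption 4, it is of neither type.

\section{A characterization of generalized empirical likelihood}\label{sec4}

Terms of order $\Vert\lambda\Vert^2$ can be added to \eqref{gel} without losing efficiency, so that size alone does not determine the estimator. We now ask in addition that the estimator should not depend on how the model is written. The functions $\Phi$ and $H(\theta)\Phi$ define the same model when $H(\theta)$ is invertible. Invariance under this change is a known advantage of continuous updating over two-step GMM, see Hansen et al.\ (1996).
\begin{itemize}
\item \textbf{Assumption 7:} The map $\theta\mapsto\Phi(\theta,.)$ is $C^2$ with values in the bounded functions, for the uniform norm. The support of the law of $(\Phi,\nabla\Phi)(\theta_0,X_1)$ has non-empty interior in $\R^k\times\R^{d\times k}$.
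\end{itemize}
Fix a closed ball $\mathcal K$ centered at the origin and containing this support in its interior. Its points are denoted by $(y,J)$.

\begin{definition}
A \textit{rule} of size $N$ is a real analytic map $\Psi(\eta,y,J)\in\R^N$, defined near $\{\eta_0\}\times\mathcal K$, such that $\psi(\theta,\eta)=\Psi(\eta,\Phi(\theta,.),\nabla\Phi(\theta,.))$ is an estimating system.
\end{definition}
A rule can also be applied to the moment function
\begin{equation}\label{transf}
\tilde\Phi(\theta,.)=H(\theta)\,\Phi(\theta_0+A(\theta-\theta_0),.),
\end{equation}
where the matrix $A$ is close to $I_d$ and the affine function $H$ is close to the constant $I_k$. Call $\tilde\theta(\nu)$ the first component of the resulting root near $\beta_0$.

\begin{definition}
The rule is \textit{invariant} if $\theta_0+A(\tilde\theta(\nu)-\theta_0)=\overline\theta(\nu)$ for all $(\nu,A,H)$ close enough to $(\mu,I_d,I_k)$, with $\nu\in\mathcal P$.
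\end{definition}
This is a condition on the estimate only. Nothing is assumed about the way $\eta$ or the equations are transformed.

\begin{theorem}[Characterization of GEL]\label{char}
Suppose that Assumptions 1, 2 and 7 hold and that $k\geq d+2$. Let $\Psi$ be an efficient and invariant rule of size $k+d$. Then there is a function $w$, analytic near $0$ with $w(0)=w'(0)=1$, such that $\Psi$ and the GEL system \eqref{gel} define the same map $\overline\theta$ on a neighborhood of $\mu$ in $\mathcal P$. For a sample from $\mu$, the two estimators are equal with probability tending to one. Conversely, every such $w$ gives an efficient and invariant rule of size $k+d$.
\end{theorem}

We have not assumed that the estimator optimizes anything. The theorem shows that it does. Let $f$ be defined near $1$ by $f(1)=0$ and $f'=w^{-1}$, the inverse function of $w$. Then \eqref{gel} gives the first order conditions for minimizing $\int f(d\nu'/d\nu)\,d\nu$ over $\theta$ and over finite measures $\nu'$ with $\nu'\Phi(\theta,.)=0$.

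In Rochet (2010), the projection is taken over \emph{probability} measures. This costs one more multiplier $\tau$. With $\phi=(f')^{-1}$, the equations are
\begin{equation}\label{md}
\nu\big[\phi(\tau+\lambda^t\Phi)\big]=1,\quad\nu\big[\phi(\tau+\lambda^t\Phi)\,\Phi\big]=0,\quad\nu\big[\phi(\tau+\lambda^t\Phi)\,\nabla\Phi\,\lambda\big]=0.
\end{equation}
Newey and Smith (2004) show that $\tau$ can be eliminated for the Cressie--Read divergences, that is for $\phi(s)=(1+\alpha s)^{1/\alpha}$ or $e^s$, and note that their argument is specific to this family. In fact, no other way of rewriting the estimator as a rule saves an equation.

\begin{corollary}\label{cr}
Under the assumptions of Theorem \ref{char} on the model, let $\phi$ be analytic near $0$ with $\phi(0)=\phi'(0)=1$. There is a rule of size $k+d$ defining the same extension as \eqref{md}, for $\Phi$ and its transforms \eqref{transf}, if and only if the divergence is in the Cressie--Read family.
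\end{corollary}

\section{Appendix}

\subsection{Technical lemmas}

\begin{lemma}\label{pert}
Let $h=(h_1,\dots,h_m)^t$ be such that $1,h_1,\dots,h_m$ are linearly independent in $L^2(\mu)$. Then $g\mapsto\mu(gh)$ maps the bounded centered functions onto $\R^m$. If $\tilde h$ is close to $h$ and $\nu\tilde h$ is small, there is $\tilde\nu\in\mathcal P$ with $\tilde\nu\tilde h=0$, at distance $O(\Vert\nu\tilde h\Vert)$ from $\nu$ and depending smoothly on $(\nu,\tilde h)$.
\end{lemma}

\noindent\textit{Proof.} If $a$ is orthogonal to the range, then $a^th$ is constant, so $a=0$. Choose a vector $g$ of bounded centered functions with $\mu(hg^t)=I_m$, and set $\tilde\nu=\nu-\big(g^t[\mu(\tilde hg^t)]^{-1}\nu\tilde h\big)\mu$. \fin

We often use the following consequence. Let $\nu\in\mathcal M_{\theta_0}$, and let $L\supseteq\mathcal F$ be a finite dimensional space of $\nu$-centered functions. Then
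$$L^\perp=\{g\in\mathcal T:\mu(gh)=0\text{ for all }h\in L\}$$
has codimension $\dim(L/\mathcal F)$ in $\mathcal T$, and it determines $L$.

\begin{lemma}\label{eif}
For an efficient system, $\dot l_\nu=-B_\nu D_\nu V_\nu^{-1}\Phi(\theta(\nu),.)$ at every $\nu\in\mathcal M$ close to $\mu$.
\end{lemma}

\noindent\textit{Proof.} The argument is standard. Let $\theta=\theta(\nu)$, $a\in\R^d$, and let $g$ be bounded with $\mu g=0$ and $\mu(g\Phi)=-D_\nu^ta$. Then $(\nu+sg\mu)\Phi(\theta+sa,.)=o(s)$. By Lemma \ref{pert}, $\nu+sg\mu$ is within $o(s)$ of $\mathcal M_{\theta+sa}$, whence $\mu(g\dot l_\nu)=a$. The case $a=0$ and $\nu\dot l_\nu=0$ give $\dot l_\nu=-U\Phi$ for a matrix $U$. The general case gives $UD_\nu^t=I_d$. With $U_0=B_\nu D_\nu V_\nu^{-1}$, the variance of $\dot l_\nu$ is then $B_\nu+(U-U_0)V_\nu(U-U_0)^t$, so $U=U_0$. \fin

The next lemma is the main step of the lower bounds. For $\nu\in\mathcal M_{\theta_0}$ and $b\in\R^d$, put
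\begin{equation}\label{cz}
c(\nu,b)=V_\nu^{-1}D_\nu^tb,\qquad z(\nu,b)^t=b^tB_\nu^{-1}(I_d,0)\,G_\nu^{-1}.
\end{equation}
With $\psi$ evaluated at $\beta(\nu)$, the vectors $z=z(\nu,b)$ form the left kernel of $\nu\,\partial_\eta\psi$, and $z^t\psi=c^t\Phi$ by Lemma \ref{eif}. Let $L(\nu,b)$ be the span of $\mathcal F$ and of the components of $\psi$ and $z^t\partial_\eta\psi$. All these functions are $\nu$-centered.

\begin{lemma}\label{flat}
Let $\psi$ be efficient of size $N$, let $\nu\in\mathcal M_{\theta_0}$ be close to $\mu$, and let $c=c(\nu,b)$. Then $L(\nu,b)^\perp$ has codimension at most $N-d$ in $\mathcal T$, and all its small elements $g$ satisfy
\begin{equation}\label{opt}
(V_\nu+V[g])\,c\in\im(D_\nu+D[g])^t.
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Let $K=\{v\in\R^N:v^t\psi\in\mathcal F\}$ and $\mathcal T_1=\{g\in\mathcal T:\mu(g\psi)=0\}$. The codimension of $\mathcal T_1$ is $N-\dim K$. For small $g\in\mathcal T_1$, the measure $\nu_g=\nu+g\mu$ belongs to $\mathcal M_{\theta_0}$ and has the same root as $\nu$. Consider the linear map
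$$\Gamma_g:K\to\R^{N-d},\qquad v\mapsto\nu_g(v^t\partial_\eta\psi).$$
The left kernel of $\nu_g\partial_\eta\psi$ has dimension $d$. It is contained in $K$, by Lemma \ref{eif} applied at $\nu_g$. So $\Gamma_g$ has constant rank $\dim K-d$. For any $g\in\mathcal T_1$, there is therefore a smooth curve $z_s\in\ker\Gamma_{sg}$ through $z=z(\nu,b)$. Differentiating at $s=0$ gives
\begin{equation}\label{rank}
\mu(g\,z^t\partial_\eta\psi)=-\Gamma_0\dot z\in\im\Gamma_0.
\end{equation}
Hence the condition $\mu(g\,z^t\partial_\eta\psi)=0$ imposes at most $\dim K-d$ independent constraints on $\mathcal T_1$. The total codimension is at most $(N-\dim K)+(\dim K-d)=N-d$.

If $g\in L(\nu,b)^\perp$ is small, $z$ is in the left kernel of $\nu_g\partial_\eta\psi$. So $z=z(\nu_g,b')$ for some $b'$, and $c^t\Phi=z^t\psi=c(\nu_g,b')^t\Phi$. Thus $c=c(\nu_g,b')$, which is \eqref{opt}. \fin

\begin{lemma}\label{pair}
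Let $(\mathcal D',W)$ be admissible, with $p=\dim(\mathcal D/\mathcal D')$ and $m=\dim W$. For $\lambda_1,\dots,\lambda_j\in\ker D$, the map $\Delta\mapsto(\Delta\lambda_1,\dots,\Delta\lambda_j)$ has rank at most $p+j(d-m)$ on $\mathcal D$. In particular, $\rho(\mu)=d$ under Assumption 4, and $p\geq2m$ under Assumption 6.
\end{lemma}

\noindent\textit{Proof.} Write $W=D^tE$ with $\dim E=m$. For $a\in E$, $\Delta\in\mathcal D'$ and small $s$, we have $D^ta=(D+s\Delta)^ta_s$ with $a_s\to a$. Multiplying by $\lambda_i^t$ gives $a_s^t\Delta\lambda_i=0$ for $s\neq0$. So $\mathcal D'\lambda_i$ is orthogonal to $E$, which proves the bound. By Lemma \ref{pert}, the rank is $d$ for $j=1$ under Assumption 4, and $2d$ for $j=2$ under Assumption 6. \fin

\begin{lemma}\label{codim}
Let $c=V^{-1}D^tb$ be as in Assumption 3. Let $\mathcal T'\subseteq\mathcal T$ be a subspace of codimension $q$ whose small elements satisfy \eqref{opt} with $\nu=\mu$. Then $q\geq k-d+\rho(\mu)$. If Assumption 6 holds and $q\leq k$, then $q=k$ and
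$$\mathcal T'=\{g\in\mathcal T:V[g]c=D[g]^tb\}.$$
\end{lemma}

\noindent\textit{Proof.} By Assumption 3, $g\mapsto(V[g]c,D[g])$ maps $\mathcal T$ onto $\R^k\times\mathcal D$. Let $\mathcal E$ be the image of $\mathcal T'$. Every small $(v,\Delta)\in\mathcal E$ has a small preimage in $\mathcal T'$, so that
\begin{equation}\label{opt2}
D^tb+v\in\im(D+\Delta)^t.
\end{equation}
Let $\mathcal D'$ be the projection of $\mathcal E$ on $\mathcal D$, and $W=\{v:(v,0)\in\mathcal E\}$. Subtracting two instances of \eqref{opt2} with the same $\Delta$ shows that $(\mathcal D',W)$ is admissible. With the notation of Lemma \ref{pair},
$$q\geq\operatorname{codim}\mathcal E=k-m+p\geq k-d+\rho(\mu).$$

Under Assumption 6 we have $p\geq2m$. So $q\leq k$ forces $p=m=0$ and $q=k$. Then $\mathcal T'$ is the full preimage of $\mathcal E$, and $\mathcal E$ is the graph of a linear map $v(\Delta)$ on $\mathcal D$. By \eqref{opt2},
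$$D^tb+sv(\Delta)=(D+s\Delta)^t\big(b+sa+s^2a'+O(s^3)\big)$$
for some vectors $a,a'$. The terms in $s$ give $v(\Delta)=\Delta^tb+D^ta$, so $a=a(\Delta)$ is linear. The terms in $s^2$ give $\Delta^ta+D^ta'=0$, hence $a(\Delta)^t\Delta\lambda_i=0$ for $i=1,2$. By polarization,
$$a(\Delta)^t\Delta'\lambda_i+a(\Delta')^t\Delta\lambda_i=0,\qquad\Delta,\Delta'\in\mathcal D.$$
Since $\Delta'\lambda_i$ ranges over $\R^d$, we get $a(\Delta)=0$ whenever $\Delta\lambda_1=0$ or $\Delta\lambda_2=0$. These two subspaces span $\mathcal D$, because $\Delta\mapsto(\Delta\lambda_1,\Delta\lambda_2)$ is onto. So $a=0$ and $v(\Delta)=\Delta^tb$. \fin

\subsection{Proofs}

\noindent\textbf{Proof of Theorem \ref{size}:} Lemmas \ref{flat} and \ref{codim} give $N-d\geq k-d+\rho(\mu)$, and $\rho(\mu)=d$ by Lemma \ref{pair}. The bound is reached by \eqref{gel} with $w(s)=1+s$. \fin

\noindent\textbf{Proof of Theorem \ref{general}:} The lower bound follows again from Lemmas \ref{flat} and \ref{codim}. For the upper bound, we first choose optimal pairs smoothly.

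Let $\mathcal D_\theta$ be the space $\mathcal D$ computed at $\theta$. Its dimension is $\dim\spn(1,\Phi,\nabla\Phi)-k-1$, which is lower semicontinuous in $\theta$. It is thus locally constant on a dense open set. On this set $\mathcal D_\theta$ is a $C^1$ function of $\theta$, since the correction of Lemma \ref{pert} carries a basis to nearby values of $\theta$. By the same lemma, $\nu\mapsto\theta(\nu)$ is an open map. So $\nu\mapsto(\mathcal D_{\theta(\nu)},D_\nu)$ is continuous on a dense open subset of $\mathcal M$.

Identify subspaces with their orthogonal projectors. The relation ``$(\mathcal D',W)$ is an optimal admissible pair for $(\mathcal D,D)$'' is semialgebraic. The domain of a semialgebraic relation is a finite union of connected, locally closed $C^1$ submanifolds, on each of which the relation has a $C^1$ selection (van den Dries (1998), Chapters 6 and 7). The preimages of these pieces in $\mathcal M$ are locally closed and finitely many, so the union of their interiors is dense and open. Fix $\nu_1$ in one of these interiors. Near $\nu_1$, the integers $p$ and $m$ of the selected pair are constant, and $\rho(\nu_1)=p+d-m$.

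By Lemma \ref{pert}, there is a $C^1$ family of measures in $\mathcal M_\theta$, indexed by $\theta$ and $\zeta\in\R^p$ and equal to $\nu_1$ at $(\theta(\nu_1),0)$, with the following property. If $D(\theta,\zeta)$ denotes their Jacobians, then at that point $\partial_\zeta D$ maps $\R^p$ onto a complement of $\mathcal D'$ in $\mathcal D_\theta$. Let $\mathcal D'(\theta,\zeta)$ and $W(\theta,\zeta)$ be the selected pairs. Choose, as $C^1$ functions of $(\theta,\zeta)$, a linear map $\Lambda:\R^{d\times k}\to\R^p$ with $\ker\Lambda\cap\mathcal D_\theta=\mathcal D'$, and a matrix $Q$ whose $k-m$ columns form a basis of $W^\perp$. As $\ker D_{\nu_1}\subseteq W^\perp$, the matrix $D_{\nu_1}Q$ has rank $d-m$ at the base point. Fix a $(d-m)\times d$ matrix $\Pi$ such that $\Pi D_{\nu_1}Q$ has the same rank. For $\xi\in\R^{k-m}$, set
$$\psi(\theta,\xi,\zeta)=\Big(\Phi+\Phi\Phi^tQ\xi,\ \ \Pi\,\nabla\Phi\,Q\xi,\ \ \Lambda\big(\nabla\Phi-D(\theta,\zeta)\big)\Big).$$
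There are $k+\rho(\nu_1)$ equations and as many unknowns.

Let $\nu\in\mathcal M_\theta$ be close to $\nu_1$. The mean of the last block has an invertible $\zeta$-derivative, hence a root $\zeta$ near $0$. Then $(\theta,0,\zeta)$ is a root of the whole system, and $D_\nu-D(\theta,\zeta)\in\mathcal D'(\theta,\zeta)$. Admissibility is expressed by the vanishing of minors, so it extends from small $\Delta$ to all $\Delta\in\mathcal D'$ that preserve the rank. Therefore $\ker D_\nu\subseteq\im Q$. It follows that $D_\nu Q$ and $\Pi D_\nu Q$ both have rank $d-m$, and so have the same kernel. At $\xi=0$, the first two blocks have zero $\zeta$-derivative, and their linearization is \eqref{lin} with $\dot\lambda=Q\dot\xi$. The Jacobian is thus block triangular and invertible, and the system is efficient. \fin

\noindent\textbf{Proof of Theorem \ref{rigid}:} Assumptions 5 and 6 remain true at all $\nu\in\mathcal M_{\theta_0}$ close to $\mu$, and Assumption 5 implies Assumption 3 for every $b\neq0$. Lemmas \ref{flat} and \ref{codim}, applied at $\nu$, give
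\begin{equation}\label{L}
L(\nu,b)=\mathcal F\oplus\spn\big(\Phi\Phi^tc-\nabla\Phi^tb\big),\qquad c=c(\nu,b),\quad b\neq0.
\end{equation}
By Assumption 5, each $h\in\mathcal F^++\spn(\Phi\Phi^t)$ has a unique \textit{quadratic part}, that is a quadratic form $q_h$ with $h-q_h(\Phi)\in\mathcal F^+$. If $h\in L(\nu,b)$, then $q_h(y)$ is divisible by $c^ty$, and $q_h=0$ only if $h\in\mathcal F$.

Let $\mathcal A$ be a small convex neighborhood of $\mu$ in $\{\nu\in\mathcal M_{\theta_0}:\nu\psi(\beta_0)=0\}$. Either the vectors $c(\nu,b)$, for $\nu\in\mathcal A$ and $b\neq0$, take at least three directions, or $d=1$ and they all have the same direction.

\step{First case.} The quadratic part of each component of $\psi(\beta_0)$ is divisible by three non-proportional linear forms, so it is zero. Hence $\psi(\beta_0)=P\Phi$ for a matrix $P$, and $\beta(\nu)=\beta_0$ for all $\nu\in\mathcal M_{\theta_0}$ near $\mu$. By Assumption 5, $V_\nu$ can vary freely with $D_\nu$ fixed. So the vectors $c(\nu,b)=P^tz(\nu,b)$ fill an open set, and $P$ has rank $k$. After recombining the equations, we may assume that $\psi(\beta_0)=(\Phi,0)$ and $z=(c,e)$ with $e\in\R^d$.

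By \eqref{L}, the left side of \eqref{rank} takes all values in $\R^k$ as $g$ ranges over $\mathcal T$. Moreover $b\mapsto z(\mu,b)$ is onto $\ker\Gamma_0$. So $(\nu,b)\mapsto z(\nu,b)$ is a submersion at $(\mu,b)$ for $b\neq0$, and its image contains an open subset of $\R^{k+d}$. For $z$ in this set, \eqref{L} gives a vector $b_z$ and an invertible matrix $Q_z$ such that
\begin{equation}\label{Qz}
z^t\partial_\eta\psi(\beta_0)=\big(c^t\Phi\Phi^t-b_z^t\nabla\Phi\big)Q_z\quad\text{modulo }\mathcal F.
\end{equation}
In particular, all entries of $\partial_\eta\psi(\beta_0)$ have a quadratic part. Let $p_z(y)$ be the row of quadratic parts of the left side. It is linear in $z$, and equals $(c^ty)\,y^tQ_z$ on the open set.

For a skew-symmetric matrix $\Omega$, the identity $p_z(\Omega c)=0$ is polynomial in $z$, so it holds for all $z$. Thus $p_{(c,e)}(y)=0$ whenever $c\neq0$ and $c^ty=0$. Varying $e$ gives $p_{(0,e)}=0$, so that $p_z=\sum_ic_ip_i$. Taking $c_i=y_j$, $c_j=-y_i$ and the other coordinates zero gives $y_jp_i(y)=y_ip_j(y)$. Hence $p_i(y)=y_i\,y^tQ_0$ for a fixed matrix $Q_0$, and $Q_z=Q_0$. After an affine change of $\eta$, we have $\eta_0=0$ and $Q_0=I_k$.

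Integrating \eqref{Qz} shows that $b_z^tD$ is linear in $z$. So $b_z^t=c^tB_1-e^tB_2$ for fixed matrices $B_1,B_2$, and
$$\partial_\eta\psi(\beta_0)=\begin{pmatrix}I_k&-B_1\\0&B_2\end{pmatrix}\begin{pmatrix}\Phi\Phi^t\\ \nabla\Phi\end{pmatrix}\quad\text{modulo }\mathcal F.$$
If $e^tB_2=0$, then $(0,e)$ is in the left kernel of $\mu\,\partial_\eta\psi$. It is then equal to some $z(\mu,b)$ with $c(\mu,b)=0$, so $b=0$ and $e=0$. The triangular factor is therefore invertible. Multiplying by its inverse preserves $(\Phi,0)$ and leaves
$$\psi(\theta_0,\lambda)=\begin{pmatrix}\Phi+\Phi\Phi^t\lambda\\ \nabla\Phi\,\lambda\end{pmatrix}+M(\lambda)\Phi+o(\Vert\lambda\Vert),$$
with $M$ linear. A last multiplication by $I-(M(\lambda),0)$ gives \textit{i)}.

\step{Second case.} Here $d=1$, and we write $c_\nu=c(\nu,1)$. The small elements of $\mathcal T_1=\{g\in\mathcal T:\mu(g\psi(\beta_0))=0\}$ satisfy \eqref{opt} at $\mu$. Since $\mathcal T_1\supseteq L(\mu,1)^\perp$, Lemma \ref{codim} shows that $\mathcal T_1$ has codimension $k$. So $k$ components of $\psi(\beta_0)$ are independent modulo $\mathcal F$. The same is true at $\beta(\nu)$ for $\nu\in\mathcal M_{\theta_0}$ near $\mu$. The span of $\psi(\beta(\nu))$ lies in $L(\nu,1)$ and contains $c_\nu^t\Phi$. By \eqref{L}, it has a basis of the form
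$$c_\nu^t\Phi,\qquad\Phi\Phi^tc_\nu-\nabla\Phi^t+M\Phi.$$
Integrating this basis shows that two measures of $\mathcal M_{\theta_0}$ with the same root have the same $c_\nu$.

The derivative of $\beta(\nu)$ along $\mathcal M_{\theta_0}$ is $g\mapsto-G_\mu^{-1}\mu(g\psi)$, which has rank $k$. So $\nu\mapsto\eta(\nu)$ is a submersion onto an open set of $\R^k$, and $c_\nu$ is a $C^1$ function of $\eta(\nu)$. By Assumption 5, $\nu\mapsto c_\nu$ is also a submersion, so this function is a local diffeomorphism. We obtain the identity in \textit{ii)}. With the normalization $Mc_\mu=0$, the pair $(S,M)$ solves an injective linear system with $C^1$ coefficients, so it is $C^1$. \fin

\noindent\textbf{Proof of Theorem \ref{char}:} We begin with the converse. The system \eqref{gel} is efficient by \eqref{lin}. Its roots are the stationary points of $\nu[\omega(\lambda^t\Phi(\theta,.))]$, where $\omega'=w$. The transformation \eqref{transf} is a change of the variables $(\theta,\lambda)$ in this function, so the rule is invariant.

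Let now $\Psi$ be efficient and invariant, of size $k+d$. By Assumption 7, an analytic identity in $(y,J)$ that holds almost surely holds on $\mathcal K$. In particular Assumptions 5 and 6 hold, and Theorem \ref{rigid} applies. At $\theta_0$, the transformation \eqref{transf} replaces $(y,J)$ by
\begin{equation}\label{group}
\gamma(y,J)=(Hy,\ A^tJH^t+Cy).
\end{equation}
Here $H=H(\theta_0)$, and $C$ is an arbitrary small linear map from $\R^k$ to $\R^{d\times k}$, given by the derivatives of $H(.)$. The invertible maps of this form are a Lie group.

\step{Step 1: case ii) is impossible.} Suppose that it holds. The set $\{\overline\theta=\theta_0\}$ is a submanifold of $\mathcal P$ of codimension $d<k$. So it contains measures $\nu$ arbitrarily close to $\mu$ with $v=\nu\Phi\neq0$. Fix one, and take $A=1$ and $H(\theta_0)=I_k$. By invariance, for every small $C$ there is a vector $c$ with
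$$c^tv=0,\qquad\nu(\Phi\Phi^t)c-\nu\nabla\Phi^t+M(c)v=(Cv)^t.$$
The right side fills an open subset of $\R^k$. The left side lies in the image of a hyperplane under a $C^1$ map, which has measure zero. This is a contradiction.

So case \textit{i)} holds. Without changing the estimators, we may assume that $\eta_0=0$ and that, for $z=(c,e)\in\R^k\times\R^d$,
\begin{equation}\label{ell}
\ell_{z,\eta}(y,J):=z^t\Psi(\eta,y,J)=c^ty+(c^ty)(\eta^ty)+e^tJ\eta+O(\Vert\eta\Vert^2).
\end{equation}
By analyticity, this expansion can be differentiated, uniformly on $\mathcal K$ and for bounded $z$.

\step{Step 2: the family $\ell_{z,\eta}$ is stable under the group.} Fix $b\neq0$ and set $z_0=(c_0,e_0)=(V^{-1}D^tb,-b)$. For small $r$, let
$$\mathcal O_r=\big\{(z,\eta):\ \Vert z-z_0\Vert<r,\ \ 0<\Vert\eta\Vert<r,\ \ \Vert D\eta\Vert<r\Vert\eta\Vert\big\}.$$
This open set is connected, because $\dim\ker D\geq2$. On $\mathcal O_r$, the partial derivatives of $\ell$ in $c$, $e$ and $\eta$ are
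\begin{equation}\label{partial}
y+O(r),\qquad\Vert\eta\Vert\,\big(Ju+O(r)\big),\qquad yy^tc_0+J^te_0+O(r),
\end{equation}
for some unit vector $u\in\ker D$. The components of $y$, $Ju$ and $yy^tc_0+J^te_0$ are centered under $\mu$ and linearly independent, uniformly in $u$. Let $\pi h$ denote the part of the Taylor series of $h$ at the origin formed by the monomials $1$, $y_i$, $y_iy_j$ and $J_{ai}$. For $r$ small, there is $\kappa>0$ such that on $\mathcal O_r$
\begin{equation}\label{imm}
\Vert\pi\,d\ell(\dot c,\dot e,\dot\eta)\Vert\geq\kappa\big(\Vert\dot c\Vert+\Vert\eta\Vert\,\Vert\dot e\Vert+\Vert\dot\eta\Vert\big),
\end{equation}
where $d\ell$ is the differential in $(z,\eta)$.

Fix $(z,\eta)\in\mathcal O_r$ and let $\gamma$ be close to the identity. Apply Lemma \ref{pert} to the functions \eqref{partial} composed with $\gamma$, after dividing the second group by $\Vert\eta\Vert$. We get a measure $\nu_\gamma$ within $O(r)$ of $\mu$, smooth in $\gamma$, under which $\Psi(\eta,.)\circ\gamma$ and $z^t\partial_\eta\Psi(\eta,.)\circ\gamma$ are centered. The first property says that the transformed system has the root $(\theta_0,\eta)$ at $\nu_\gamma$. By \eqref{inf}, the second says that $\ell_{z,\eta}\circ\gamma$ is a linear combination of the components of its influence function.

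By invariance, the original system has a root $(\theta_0,\eta_\gamma)$ at $\nu_\gamma$, and the two influence functions differ by the factor $A$. Using \eqref{inf} again, we get, on $\mathcal K\cap\gamma^{-1}\mathcal K$,
\begin{equation}\label{stable}
\ell_{z,\eta}\circ\gamma=\ell_{z_\gamma,\eta_\gamma}.
\end{equation}
The point $(z_\gamma,\eta_\gamma)$ is a $C^1$ function of $\gamma$, and equals $(z,\eta)$ at the identity.

For $T$ in the Lie algebra of the group, let $Th$ be the derivative of $h\circ\exp(sT)$ at $s=0$. By \eqref{stable}, $T\ell=d\ell(\xi_T)$ for a vector field $\xi_T$ on $\mathcal O_r$. This field is unique and smooth by \eqref{imm}. Note also that $\ell=d\ell(z,0)$.

\step{Step 3: the leading terms of $\ell$.} Let $T$ be the generator of the dilations $\delta_s(y,J)=(sy,s^2J)$, which are of the form \eqref{group}. By \eqref{ell},
$$T\ell-\ell=d\ell(0,\eta)+O(\Vert\eta\Vert^2).$$
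By \eqref{imm}, the field $\xi_T-(z,0)$ has $z$-component $O(\Vert\eta\Vert)$ and $\eta$-component $\eta+O(\Vert\eta\Vert^2)$. Start from $(z,\eta)\in\mathcal O_{r'}$, with $r'$ much smaller than $r$. Let $(z_s,\eta_s)$ be the flow of this field at time $\log s$, for $0<s\leq1$. Then
$$\frac{d}{ds}\frac{\eta_s}{s}=O\big(\Vert\eta_s/s\Vert^2\big),\qquad\frac{dz_s}{ds}=O\big(\Vert\eta_s/s\Vert\big).$$
Hence $\eta_s/s=\eta+O(\Vert\eta\Vert^2)$ and $z_s=z+O(\Vert\eta\Vert)$. The flow stays in $\mathcal O_r$, and as $s\to0$ there are limits $\eta_s/s\to\lambda$ and $z_s\to(\bar c,\bar e)$.

As $\pi$ commutes with $T$, we have $\pi\ell_{z_s,\eta_s}=s^{-1}(\pi\ell_{z,\eta})\circ\delta_s$. By \eqref{ell}, the left side equals $c_s^ty+(c_s^ty)(\eta_s^ty)+e_s^tJ\eta_s+O(s^2)$. Comparing coefficients and letting $s\to0$ gives the exact identity
\begin{equation}\label{jet}
\pi\ell_{z,\eta}=\bar c^ty+(\bar c^ty)(\lambda^ty)+\bar e^tJ\lambda.
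\end{equation}
Here $\bar e\neq0$. The vectors $\bar c$ and $\lambda$ are linearly independent, since $Dc_0\neq0$ and $\Vert D\lambda\Vert\leq r\Vert\lambda\Vert$. The triple $(\bar c,\bar e,\lambda)$ is a smooth function of $\pi\ell_{z,\eta}$.

\step{Step 4: the form of $\ell$.} Choose bases of $\R^k$ and $\R^d$ in which \eqref{jet} reads $y_1+y_1y_2+J_{12}$. Let $T$ now generate the maps
$$y_i\mapsto\exp(sh_i)\,y_i,\qquad J_{ai}\mapsto\exp(s(\alpha_a+h_i))\,J_{ai},$$
where $h_2=0$, $\alpha_1=h_1$ and the other exponents are arbitrary. The function $T\ell-h_1\ell$ lies in the range of $d\ell$ and is annihilated by $\pi$. By \eqref{imm}, it is zero. So every monomial in the Taylor series of $\ell$ has weight $h_1$, for all choices of the exponents. The only such monomials are $y_1y_2^j$ and $J_{12}y_2^j$. Hence, near the origin,
\begin{equation}\label{form}
\ell_{z,\eta}=w_1(\lambda^ty)\,\bar c^ty+w_2(\lambda^ty)\,\bar e^tJ\lambda,
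\end{equation}
for analytic germs $w_1,w_2$ with $w_1(0)=w_1'(0)=w_2(0)=1$. These germs are determined by $\ell_{z,\eta}$.

A map \eqref{group} with $C=0$ changes the triple into $(H^t\bar c,A\bar e,H^t\lambda)$ and leaves $w_1,w_2$ unchanged. As a function of $(H,A)$, this triple has rank $2k+d=\dim\mathcal O_r$. It factors through $(z_\gamma,\eta_\gamma)$ by \eqref{stable}, so these points cover a neighborhood of $(z,\eta)$. Thus $w_1$ and $w_2$ are locally independent of $(z,\eta)$. They are the same on the whole connected set $\mathcal O_{r'}$.

Take now $H=I_k$, $A=I_d$ and $C$ small. This adds to $\bar e^tJ\lambda$ an arbitrary small linear form $v^ty$. At $J=0$, the function $\ell_{z,\eta}\circ\gamma$ equals $w_1(\lambda^ty)\bar c^ty+w_2(\lambda^ty)v^ty$. By \eqref{stable} it is again of the form \eqref{form}, with $\bar c+v$ in place of $\bar c$. So it vanishes on the hyperplane $(\bar c+v)^ty=0$, where it equals $(w_1-w_2)(\lambda^ty)\,\bar c^ty$. Since $k\geq3$, we can choose $v$ outside the span of $\bar c$ and $\lambda$. We obtain $w_1=w_2=:w$. After reducing $r'$, analytic continuation gives, on all of $\mathcal K$,
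\begin{equation}\label{final}
\ell_{z,\eta}=w(\lambda^ty)\big(\bar c^ty+\bar e^tJ\lambda\big).
\end{equation}

\step{Step 5: identification of the estimator.} Let $\nu$ be any probability measure for which the rule has a root $(\theta,\eta)$ close to $(\theta_0,0)$. Assume that the law $P$ of $(\Phi,\nabla\Phi)(\theta,.)$ under $\nu$ is carried by $\mathcal K$, and that $P(yy^t)$ and $PJ$ are close to $V$ and $D$. We claim that \eqref{gel} has a root $(\theta,\lambda)$ with $\lambda=O(\Vert\eta\Vert)$.

If $\eta=0$, then $Py=0$ and we take $\lambda=0$. Otherwise, the last $d$ equations give $(PJ)\eta=O(\Vert\eta\Vert^2)$. The matrix $P\,\partial_\eta\Psi$ is close to $\binom VD$, which has full rank, so its left kernel contains a vector $z$ close to $z_0$. Hence $(z,\eta)\in\mathcal O_{r'}$. All the partial derivatives of $\ell$ at this point are centered under $P$, and so are all the functions $T\ell$. There are generators $T$ with $C=0$ that fix $\lambda$ and move $(\bar c,\bar e)$ in any given direction. By \eqref{final}, we get
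$$P\big[w(\lambda^ty)\,y\big]=0,\qquad P\big[w(\lambda^ty)\,J\lambda\big]=0,$$
which proves the claim.

The claim applies to all $\nu\in\mathcal P$ close to $\mu$, and the first assertion follows from the local uniqueness of the root of \eqref{gel}. By the uniform law of large numbers, with probability tending to one, both systems have a unique root at $\mu_n$ in a fixed small neighborhood of $(\theta_0,0)$, and these roots are consistent. The claim then applies to $\mu_n$, which gives the second assertion. \fin

\noindent\textbf{Proof of Corollary \ref{cr}:} In the Cressie--Read family, $\phi(\tau+s)=\phi(\tau)\,\phi(s/(1+\alpha\tau))$, with $\alpha=0$ for the exponential. After rescaling $\lambda$, the last two equations of \eqref{md} are then \eqref{gel} with $w=\phi$.

For the converse, note that \eqref{md} is efficient and invariant, for the same reasons as \eqref{gel}. If it can be written as a rule of size $k+d$, Theorem \ref{char} shows that it has the same extension as a GEL system with some weight $w$. The two systems then have the same influence functions.

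As in Step 1, take $\nu\notin\mathcal M_{\theta_0}$ close to $\mu$ with $\overline\theta(\nu)=\theta_0$. The root $(\theta_0,\tau,\lambda)$ of \eqref{md} has $\lambda\neq0$. Equating the terms in $J$ in one component of the two influence functions gives
$$\phi(\tau+\lambda^ty)\,e^tJ\lambda=w(\lambda'^ty)\,e'^tJ\lambda',$$
where $e$ is close to a row of $B_\mu$, and so is non-zero. Hence $\lambda'$ is proportional to $\lambda$, and $\phi(\tau+s)=\phi(\tau)w(as)$ for some $a$. It follows that
\begin{equation}\label{ode}
\phi(\tau)\,\phi''(\tau)=w''(0)\,\phi'(\tau)^2.
\end{equation}
If $1/\phi$ is affine, we are in the Cressie--Read family with $\alpha=-1$. Otherwise, the constant $1$ and the $k+d+1$ estimating functions in \eqref{md} are linearly independent. By Lemma \ref{pert}, every $(\theta_0,\tau',\lambda)$ with $\tau'$ close to $\tau$ is then the root at some measure close to $\nu$. So \eqref{ode} holds on an interval, and by analyticity near $0$. With $\alpha=1-w''(0)$, it reads $(\phi/\phi')'=\alpha$. The solution is $\phi(s)=(1+\alpha s)^{1/\alpha}$, or $e^s$ if $\alpha=0$. \fin

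\end{document}
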